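# The Smallest Universal Hannan–Quinn Constant for Mixtures of Conditional Gaussian Graphical Models with Discrete Regulators

Claude

*Autonomous unpublished manuscript*

*Abstract:* Mixtures of conditional Gaussian graphical models describe sample groups that differ in gene networks and in regulation. Li, Zhang and Ma (2023) tune such a mixture with a Hannan–Quinn criterion that charges $\log\log n$ per nonzero parameter, less than half the classical charge. We ask whether this is enough to exclude spurious groups. We assume fixed dimensions, a fixed bound on the number of groups, regulators with finitely many values, bounded precision eigenvalues, and an identifiability condition. Regulation coefficients are unbounded, and the groups need not be well separated. We prove that the criterion consistently selects the number of groups, all networks and all regulation patterns. We also prove that no smaller constant multiple of $\log\log n$ works in every dimension. Finally, for a homogeneous population without regulators, we find the exact growth of the likelihood ratio. When the eigenvalue bounds allow the variances to more than double, each spurious group in dimension $p$ contributes asymptotically $\lfloor (p+1)^2/4\rfloor\log\log n$.

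## 1. Introduction

Heterogeneity analysis has to decide how many sample groups are present. Li, Zhang and Ma (2023) model each group by a regression of gene expressions on regulators, together with a sparse precision matrix. They fit too many groups and merge them with a fusion penalty. Their theorem provides a consistent local maximizer when the tuning parameters have suitable orders. In practice, the tuning parameters are chosen by an information criterion, which the theorem does not cover.

That criterion is unusually lenient. On the scale of twice the log-likelihood, Hannan and Quinn (1979) charge more than $2\log\log n$ per parameter. Li, Zhang and Ma charge $\log\log n$, and nothing for the mixture probabilities. In a regular model, any slowly diverging charge gives consistency in probability, so the constant would not matter. In a mixture it can matter. Hartigan (1985) showed that the likelihood ratio for a spurious normal component with an unbounded mean diverges. Its rate in the univariate location model is exactly $\log\log n$ (Bickel and Chernoff, 1993; Liu and Shao, 2004). The charge and the spurious gain therefore have the same order.

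The closest results on order selection do not compare these two quantities. Keribin (2000) requires a compact parameter set and strong identifiability, which fails for Gaussian mixtures with unknown means and covariances (Ho and Nguyen, 2016). Nguyen and Nguyen (2025) cover Gaussian and regression mixtures on compact sets, with penalties of larger order than $\log n$. Gassiat and van Handel (2013) obtain almost sure consistency without a bound on the order. Their results for Gaussian mixtures concern known covariance, penalties of larger order than $\log\log n$, and means of size $O(\sqrt{\log\log n})$.

In this article we make the comparison, for fixed dimensions, discrete regulators and bounded precision eigenvalues. First, a spurious group with $D$ nonzero parameters gains at most $b\log\log n$ for some $b<D$, whatever its network and regulation pattern. The criterion is therefore consistent as written. Second, the ratio of gain to charge approaches one as the numbers of genes and regulators grow, so no smaller universal constant is possible. Third, we compute the gain exactly for a homogeneous population without regulators. It can be quadratic in the dimension, because a spurious group can search over affine subspaces.

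Section 2 gives the model and the theorems. Section 3 evaluates them in examples, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Methods

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed. Here $y_i\in\mathbb R^p$ contains the expressions, and $x_i\in\mathbb R^{q+1}$ contains an intercept and $q$ regulators. A *group* is a pair $\Omega=(\Gamma,\Theta)$, and $f_\Omega(x,y)$ is the $N(\Gamma x,\Theta^{-1})$ density at $y$.

Fix $0<\beta_1<\beta_2$. A group is *admissible* if $\beta_1I\preceq\Theta\preceq\beta_2I$. Some restriction of this kind is needed, since the likelihood is otherwise unbounded. No restriction is placed on $\Gamma$. Let $\mathcal G_K$ consist of the mixtures $g=\sum_l\pi_lf_{\Omega_l}$ of at most $K$ distinct admissible groups with positive probabilities. A mixture is always considered together with its list of groups.

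The *pattern* $P$ of a group is the set of positions of the nonzero entries of $\Gamma$ and of the upper triangle of $\Theta$, diagonal included. Put $df(g)=\sum_l|P_l|$ and

$$\mathrm{HQC}_\kappa(g)=-2\sum_{i=1}^n\log g(z_i)+\kappa\,df(g)\log\log n .$$

The criterion of Li, Zhang and Ma is the case $\kappa=1$. The results are unchanged if each edge is counted twice.

**Rationale.** The data fill a ball of radius of order $R=\sqrt{\log n}$. A spurious group has a tiny probability and explains a fluctuation somewhere in this ball. If there are $R^b$ essentially different places to look, the best one adds about $2\log R^b=b\log\log n$ to twice the log-likelihood. A convexity argument gives $b\le|P|$, which is exactly the charge at $\kappa=1$. The main task is to make this inequality strict.

### 2.1 Theoretical properties

The true conditional density is $f_*=\sum_{k=1}^{K_0}\pi_k^*f_{\Omega_k^*}$, with distinct groups and positive probabilities. The numbers $p$, $q$ and $K\ge K_0$ are fixed. We assume the following.

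**(C1)** The eigenvalues of every $\Theta_k^*$ lie in $(\beta_1,\beta_2)$.

**(C2)** The support $\mathcal X$ of $x_i$ is finite and spans $\mathbb R^{q+1}$. Its elements are called *levels*.

**(C3)** The functions $f_{\Omega_k^*}$ are linearly independent on $\mathcal X\times\mathbb R^p$. If an admissible group satisfies $(\Gamma x,\Theta)\in\{(\Gamma_k^*x,\Theta_k^*):k\le K_0\}$ at every level $x$, then it is a true group.

Condition (C2) covers copy number calls and genotypes. Condition (C3) is an identifiability condition. Under (C2), it holds whenever the $\Theta_k^*$ are distinct, and in particular when $K_0=1$.

**Theorem 1.** *Suppose that (C1)–(C3) hold. There is $\kappa_0<1$, depending on the model, with the following property. For all fixed $\kappa\ge\kappa_0$, $M\ge0$ and $\eta>0$, with probability tending to 1, every $g\in\mathcal G_K$ with $\mathrm{HQC}_\kappa(g)\le\mathrm{HQC}_\kappa(f_*)+M$ satisfies:*

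1. *$g$ has exactly $K_0$ groups;*
2. *after relabeling, its $k$-th group has the pattern of $\Omega_k^*$ and lies within distance $\eta$ of $\Omega_k^*$.*

The statement is uniform over all fits, so it applies to a grid search. Suppose the candidates are admissible, and one has the true patterns and a log-likelihood at least that of $f_*$ minus $O_p(1)$. Then the selected fit has the true structure with probability tending to 1, whatever the other candidates are.

**Theorem 2.** *Suppose that (C1)–(C3) hold, $p\ge3$, $K>K_0$, and*

$$0\le\kappa<\frac{(p-2)(q+1)}{p(q+2)}.$$

*With probability tending to 1, some mixture with $K_0+1$ groups has a smaller $\mathrm{HQC}_\kappa$ than every member of $\mathcal G_{K_0}$.*

This bound tends to 1 as $p,q\to\infty$. Hence $\kappa=1$ is the smallest constant that is consistent for all models satisfying (C1)–(C3).

**Theorem 3.** *Suppose that $q=0$, $K_0=1$, (C1) holds, and $2\beta_1$ is not an eigenvalue of $\Theta_1^*$. Let $r$ be the number of its eigenvalues exceeding $2\beta_1$. Then, in probability,*

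$$\frac{2}{\log\log n}\Big\{\sup_{g\in\mathcal G_K}\sum_i\log g(z_i)-\sup_{g\in\mathcal G_1}\sum_i\log g(z_i)\Big\}\longrightarrow (K-1)\max_{0\le k\le r}(k+1)(p-k).$$

*If $r\ge\lfloor(p-1)/2\rfloor$, the maximum equals $\lfloor(p+1)^2/4\rfloor$.*

Here $r$ counts the directions in which a fitted variance may exceed twice the true one. The number $(k+1)(p-k)$ is the dimension of the space of affine $k$-planes in $\mathbb R^p$. For $p=1$ and $K=2$, the limit is Hartigan's constant 1.

## 3. Examples

Setting (S3) of Li, Zhang and Ma has regulators in $\{0,1,2\}$ and three distinct tridiagonal precision matrices, with eigenvalues in $(0.2,1.8)$. Theorems 1 and 2 apply with $\beta_1=0.2$ and $\beta_2=1.8$. The table evaluates the constants at the dimensions of their simulations and breast cancer analysis.

| $p$ | Theorem 2 with $q=p$: failure for all $\kappa\le$ | Theorem 3 with $r=p$: gain per group | Parameters per dense group, $q=0$ |
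|---|---|---|---|
| 50 | 0.941 | 650 | 1325 |
| 100 | 0.970 | 2550 | 5150 |
| 145 | 0.979 | 5329 | 10730 |

These are asymptotic constants, and we report no numerical experiments. At their sample size of 1758, $\log\log n\approx2.01$, so the criterion is numerically close to AIC. The theorems give no guarantee at that sample size.

## 4. Discussion

In the setting studied here, one $\log\log n$ per nonzero parameter is sufficient, and the constant cannot be lowered uniformly over dimensions. Our consistency is in probability, and $\kappa_0$ is not explicit. Unlike the theorem of Li, Zhang and Ma, our results keep the dimensions fixed. Theorem 2 concerns the criterion itself, and a particular algorithm may never visit the spurious fit. Continuous regulators, and the exact gain when regulators are present, remain open.

## Appendix: Proofs

Write $R=\sqrt{\log n}$ and $\ell_n(g)=\sum_i\log(g/f_*)(z_i)$. Integrals over $(x,y)$ use the law of $x$ and Lebesgue measure in $y$. Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $c,C$ do not depend on $n$ or $g$, and $n$ is large. We establish four results and then deduce the theorems.

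### A.1 Groups near the truth

Fix a small $\eta>0$. A fitted group is *near* if it lies within $\eta$ of a true group, and *far* otherwise. We take $\eta$ so small that a near group is near only one true group, and its pattern contains the pattern of that group.

**Result 1.** *There are functions $e_\iota$ with $\int e_\iota^2/f_*\le1$, and degrees $|\iota|\in\{0,1,\dots\}$ with $\sum_\iota2^{-|\iota|}<\infty$, such that every $g\in\mathcal G_K$ satisfies*

$$\sum_{l\ \mathrm{near}}\pi_lf_{\Omega_l}-f_*=\sum_\iota a_\iota e_\iota,\qquad |a_\iota|\le C4^{-|\iota|}\|g-f_*\|_1 .$$

*At each point, the values $e_\iota(z)$ are bounded in $\iota$. Moreover, there is $\epsilon_0>0$ such that, if $\|g-f_*\|_1\le\epsilon_0$, every true group has a near fitted group.*

*Proof of Result 1.*

*STEP 1.* We use the ideal of Taylor coefficients, as in Françoise and Yomdin (1997). Let

$$F=\sum_{l\le K+K_0}c_le^{Q_l(y)}=\sum_\alpha F_\alpha y^\alpha,$$

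where the $Q_l$ are quadratic polynomials without constant term, with coefficients bounded by $\delta$. We claim that there are $m$, $\delta_0$ and $C$ such that, for $\delta\le\delta_0$,

$$|F_\alpha|\le C\delta^{-m/2}(C\delta/|\alpha|)^{|\alpha|/2}\|F\|,\qquad \|F\|:=\max_{|\alpha|\le m}|F_\alpha|. \tag{1}$$

Each $F_\alpha$ is a polynomial in the vector $w$ of all $c_l$ and all coefficients of the $Q_l$. By Cauchy's estimate with radius $\sqrt{|\alpha|}$, it is bounded by $C(C/|\alpha|)^{|\alpha|/2}$ on the unit polydisc.

The ring of holomorphic germs at $w=0$ is Noetherian. So the ideal generated by all $F_\alpha$ is generated by those with $|\alpha|\le m$, for some $m$. Membership in an ideal of germs is preserved under locally uniform limits (Hörmander, 1990, Section 6.3). Hence the bounded holomorphic functions on the polydisc whose germs lie in this ideal form a Banach space. It is the union over $j\ge1$ of the closed, convex, symmetric sets

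$$\{a:\ |a(w)|\le j\max\nolimits_{|\alpha|\le m}|F_\alpha(w)|\ \text{ whenever } |w|_\infty<1/j\}.$$

By Baire's theorem, one of these sets contains a ball about zero. By homogeneity in $(c_l)$, this proves (1) for one value $\delta=\delta_0$. Applying that case to $F(\sqrt{\delta_0/\delta}\,y)$ proves (1).

*STEP 2.* Let $\varphi_1,\varphi_2,\dots$ be finitely many distinct Gaussian densities, and let $F_1,F_2,\dots$ be sums as in STEP 1. Gaussian moments satisfy $\int y^{2\alpha}\varphi_i\le C^{1+|\alpha|}|\alpha|^{|\alpha|}$. By (1), the terms of $F_i$ of degree above $m$ therefore have $L^1(\varphi_i)$ norm at most $C\sqrt\delta\|F_i\|$. The functions $y^\alpha\varphi_i$ are linearly independent on the unit ball. Thus, for small $\delta$,

$$\int_{|y|\le1}\Big|\sum_iF_i\varphi_i\Big|\,dy\ge c\max_i\|F_i\|,\qquad \int|F_i|\varphi_i\,dy\le C\|F_i\|. \tag{2}$$

*STEP 3.* We show that each far group has $\pi_l\le C\|g-f_*\|_1$. Otherwise there is a sequence of mixtures, each with a marked far group, such that $\epsilon=\|g-f_*\|_1=o(\pi_l)$. Pass to a subsequence along which, for each group and level, either $(\Gamma x,\Theta)$ converges or $|\Gamma x|\to\infty$. By (C2) and (C3), at some level the marked group escapes to infinity or has a limit different from every true pair.

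At that level, collect the terms of $g-f_*$ by their limits. This gives blocks $F_i\varphi_i$ with $\delta\to0$, and a positive escaping block of mass $w_\infty$. Put $B=\max_i\|F_i\|$. By (2),

$$cB\le C\epsilon+o(w_\infty),\qquad w_\infty\le C\epsilon+CB .$$

So $B+w_\infty\le C\epsilon$. The block containing the marked group has only positive terms. Hence $\pi_l\le C\epsilon$, a contradiction.

*STEP 4.* The near groups minus $f_*$ consequently have $L^1$ norm at most $C\|g-f_*\|_1$. At each level, write this difference as $\sum_iF_i\varphi_i$, where the $\varphi_i$ are the distinct true densities at that level and $\delta=O(\eta)$. Take the $e_\iota$ to be the functions $C^{-1-|\alpha|}|\alpha|^{-|\alpha|/2}y^\alpha\varphi_i$, each supported on its level, with $|\iota|=|\alpha|$. The expansion follows from (1) and (2) when $\eta$ is small.

Finally, suppose $g\to f_*$ in $L^1$. STEP 3 holds for every $\eta>0$, so the fitted probabilities concentrate at the true groups. By the linear independence in (C3), the probability near $\Omega_k^*$ tends to $\pi_k^*>0$. ∎

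### A.2 From the likelihood to a covering problem

Define

$$V=\max\{-\log n,\ \tfrac12\log(f_*/n)\}.$$

Fix a large constant $A$, specified below. For a pattern $P$ and a nonempty $T\subset\mathcal X$, let $\Phi_{P,T}$ consist of the functions

$$\phi=c_0-\tfrac12(y-\Gamma x)^{\top}\Theta(y-\Gamma x)$$

that satisfy $\phi\le V$ on $T\times\mathbb R^p$. Here $(\Gamma,\Theta)$ is admissible and vanishes outside $P$, $|\Gamma|\le AR$, and $|c_0|\le AR^2$.

The *slack* of $\phi$ is $s=1+V-\phi$, regarded as a function on $Z=T\times\{|y|\le AR\}$. It satisfies $1\le s\le CR^2$. A *class* is a set of functions whose slacks are pointwise within a constant factor of one another, the constant being independent of $n$. We say that $P$ *has exponent $b$* if every $\Phi_{P,T}$ can be covered by $R^{b+o(1)}$ classes.

**Result 2.** *Fix patterns $P_1,\dots,P_J$, $J\ge0$, with exponents $b_1,\dots,b_J$. Uniformly over the $g\in\mathcal G_K$ whose far groups have these patterns,*

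$$2\ell_n(g)\le\Big(\sum_lb_l+o_p(1)\Big)\log\log n .$$

*For each $\epsilon_0>0$, with probability tending to 1, those with $\|g-f_*\|_1\ge\epsilon_0$ all satisfy $\ell_n(g)\le-cn$.*

*Proof of Result 2.*

*STEP 1: removing irrelevant mass.* Choose $A_0$ so that $\mathcal E_n=\{\max_i|y_i|\le A_0R\}$ has probability tending to 1. For a far group, put $T_l=\{x:|\Gamma_lx|\le A_1R\}$ if $\pi_l\ge n^{-A_1}$, and $T_l=\emptyset$ otherwise. For large $A_1$, we have $\pi_lf_{\Omega_l}\le f_*/n$ whenever $x\notin T_l$ and $|y|\le A_0R$.

Let $u_l=\pi_lf_{\Omega_l}1\{x\in T_l\}$. Move the remaining mass $w_0$ of the far groups to an extra point $\partial$, which has reference measure one and $f_*(\partial)=0$. This gives a probability density

$$g^\circ=f_*+E,\qquad E=\sum_\iota a_\iota e_\iota+\sum_lu_l+w_01_\partial .$$

Replace $\Gamma_l$ by the matrix of least norm that vanishes outside $P_l$ and has the same values on $T_l$. This leaves $u_l$ unchanged, and gives $|\Gamma_l|\le AR$ once $A$ is large compared with $A_1$.

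Let $t$ be the least number in $\{1,2,4,\dots\}$ with $h(g^\circ,f_*)\le t/\sqrt n$. Then $\|g-f_*\|_1\le\|g^\circ-f_*\|_1\le2t/\sqrt n$. Therefore

$$|a_\iota|\le C4^{-|\iota|}t/\sqrt n,\qquad 0\le w_0\le t^2/n .$$

*STEP 2: perturbing a far group.* Let $u=u_l$ with $T_l\ne\emptyset$, and put $\Psi(u)=u^2/(f_*+u)$. Since $u\le(g^\circ-f_*)_++|\sum a_\iota e_\iota|$, we have $\int\Psi(u)\le Ct^2/n$.

On balls of radius $1/R$ centered in $Z$, both $u$ and $f_*$ vary by bounded factors. Hence $\Psi(u)\le CR^pt^2/n$ on $Z$. With $L=(p+2)\log(tR)$, this gives $u\le e^{V+L}$ on $Z$. For $|y|>AR$ we have $u\le Ce^{-\beta_1|y|^2/8}\le1/n$. Thus $\phi=\log u-L$ belongs to $\Phi_{P_l,T_l}$. Let $s$ be its slack.

For $\lambda\ge1$, we have $\lambda\Psi(u)\le\Psi(\lambda u)\le\lambda^2\Psi(u)$. Also $\Psi(e^V)\le1/n$. Since $ue^s=e^{V+L+1}$, it follows that $\int_Ze^s\Psi(u)\le e^{3L}/n$. Hölder's inequality then gives $\int_Ze^{s/L}\Psi(u)\le Ct^2/n$.

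Now let $\zeta$ be complex and quadratic in $y$, with $|\zeta|\le Cs/(tL^2)$ on $Z$. Then $|e^\zeta-1|^2\le Ct^{-2}e^{s/L}$ on $Z$. Outside $Z$ we have $|\zeta|\le o(1)|y|^2$. Using the tail bound on $u$, with $A$ large, we obtain

$$\int|e^\zeta-1|^2\,\Psi(u)\le C/n. \tag{3}$$

*STEP 3: complex neighborhoods.* Fix $t$, the sets $T_l$, and a class for each nonzero $u_l$. In a class, choose a member $\phi_0$ with slack $s_0$. Give the functions that are quadratic in $y$ the norm $\sup_Z|\zeta|/s_0$, and choose an Auerbach basis $(\zeta_j)$. Every member of the class is then $\phi_0+\sum_j\lambda_j\zeta_j$, with $|\lambda_j|\le C$ and $|\zeta_j|\le s_0$.

So $E$ is described by the real coordinates $a_\iota$, $\lambda_{lj}$ and $w_0$. Let them vary over complex discs, centered at their values for $g$, with respective radii

$$2^{-|\iota|}/\sqrt n,\qquad 1/(tL^2),\qquad 1/n .$$

Fix $\gamma\in(1/2,1)$; constants may now depend on $\gamma$. With $\tilde E$ denoting the perturbed function, set

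$$\tilde G=f_*+\gamma\Big(\tilde E-f_*\int\tilde E\Big),\qquad \mathcal L=\prod_i(\tilde G/f_*)(z_i).$$

Then $\int\tilde G=1$, and $\mathcal L$ is holomorphic in each coordinate. At the center, $\tilde G$ equals $G=\gamma g^\circ+(1-\gamma)f_*$. Mixing with $f_*$ is a standard device (van de Geer, 2000), and here it gives $G\ge c(f_*+u_l)$.

Put $\Delta=\tilde G-G$. By (3), the choice of radii and the Cauchy–Schwarz inequality, $|\int\tilde E|\le C/\sqrt n$ and

$$\int\min\{|\Delta|,|\Delta|^2/G\}\le C/n .$$

Both $|\tilde G|-\operatorname{Re}\tilde G$ and $(|\tilde G|^{1/2}-G^{1/2})^2$ are bounded by a constant times this integrand. So $\int|\tilde G|\le1+C/n$ and $h^2(|\tilde G|,G)\le C/n$. Moreover, $h(G,f_*)\ge c\,h(g^\circ,f_*)$, which is at least $ct/\sqrt n$ when $t>1$. The weighted arithmetic–geometric mean inequality gives

$$a^\gamma b^{1-\gamma}\le\gamma a+(1-\gamma)b-(1-\gamma)(\sqrt a-\sqrt b)^2 .$$

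Therefore, throughout the product of discs,

$$\mathbb E|\mathcal L|^\gamma=\Big(\int|\tilde G|^\gamma f_*^{1-\gamma}\Big)^n\le e^{C-ct^2}. \tag{4}$$

*STEP 4: summation.* Suppose a coordinate has real range of length $d$ and disc radius $\rho$. Give it the area measure on the complex $\rho$-neighborhood of that range, divided by $\pi\rho^2$. This measure has mass at most $1+d/\rho$. The product $\mathfrak M$ of these measures has mass at most

$$(CtL)^C\prod_\iota(1+Ct2^{-|\iota|})\le(\log R)^Ce^{Ct}.$$

On each product of discs from STEP 3, $\mathfrak M$ is the uniform probability measure. Since $|\mathcal L|^\gamma$ is subharmonic in each coordinate, its value at the center is at most its $\mathfrak M$-integral over those discs. Infinitely many coordinates are handled by dominated convergence.

On $\mathcal E_n$, we have $g^\gamma f_*^{1-\gamma}\le(1+C/n)G$ at every observation. So $e^{\gamma^2\ell_n(g)}$ is at most $C|\mathcal L|^\gamma$, evaluated at the center. It is therefore at most $C\int|\mathcal L|^\gamma d\mathfrak M$, where the integral is over all complex coordinates at which (4) holds. This bound does not depend on $g$. Fubini's theorem and summation over the sets $T_l$ and the classes yield

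$$\mathbb E\Big[1_{\mathcal E_n}\sup_{g\text{ with given }t}e^{\gamma^2\ell_n(g)}\Big]\le R^{\sum_lb_l+o(1)}e^{Ct-ct^2}.$$

Sum over $t$, apply Markov's inequality, and let $\gamma\uparrow1$. This proves the first assertion, since $2\log R=\log\log n$. Summing only over $t\ge\epsilon_0\sqrt n/2$ proves the second. ∎

### A.3 A strict bound for every pattern

**Result 3.** *Every pattern $P$ has an exponent strictly smaller than $D=|P|$.*

*Proof of Result 3.*

*STEP 1: a convex covering bound.* This is a localized form of a bound familiar from polytope approximation and Hilbert geometry (Dudley, 1974; Arya et al., 2017; Tholozan, 2017).

Let $\mathbb B$ be the closed unit ball of $\mathbb R^D$. Suppose the functions $\theta\mapsto\varphi_\theta(z)$ are $C^2$ on $3\mathbb B$, with Hessian norms at most $H$. Suppose also that $\psi(\theta)=\sup_z\varphi_\theta(z)$ satisfies $|\psi|\le H$. Call $a-\psi(\theta)$ the *depth* of the function $a-\varphi_\theta$.

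We claim that, for $S\subset\mathbb B$ and $0<d\le H$, the functions with $\theta\in S$ and depth in $[d,2d]$ split into at most

$$C\,(H/d)^{D/2}\operatorname{vol}\big(S+2\sqrt{d/H}\,\mathbb B\big)^{1/2} \tag{5}$$

sets, within each of which they agree pointwise up to a factor 3.

By scaling, take $H=1$. Use the coordinates $w=(\theta,a')$, where $a'=a+|\theta|^2$. Each $a'-|\theta|^2-\varphi_\theta(z)$ is concave in $w$, and so is the depth. They are also 1-strongly concave in $\theta$. The set

$$\mathcal K=\{w:\ |\theta|<2,\ \psi(\theta)+|\theta|^2<a'<20\}$$

is bounded, open and convex. The points to be covered have distance at least $cd$ from its boundary, because the convex function $\psi+|\theta|^2$ is $C$-Lipschitz on $2\mathbb B$.

We use the universal barrier of Nesterov and Nemirovskii (1994, Chapter 2). It is a $C^2$ function $B$ on $\mathcal K$ with positive definite Hessian. Writing $\mathcal D_w(\rho)=\{w+\xi:\xi^\top\nabla^2B(w)\xi<\rho^2\}$, it has three properties:

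- $\mathcal D_w(1)\subset\mathcal K$;
- on $\mathcal D_w(\rho)$, $\rho<1$, the Hessian lies between $(1-\rho)^2\nabla^2B(w)$ and $(1-\rho)^{-2}\nabla^2B(w)$;
- $\langle\nabla B(w),w'-w\rangle\le C_D$ for all $w,w'\in\mathcal K$.

On $\mathcal D_w(1/2)$, any positive concave function on $\mathcal K$ lies between $1/2$ and $3/2$ times its value at $w$. Choose a maximal family of $N$ points to be covered whose ellipsoids $\mathcal D_w(1/10)$ are disjoint. By the second property, their ellipsoids $\mathcal D_w(1/2)$ cover all the points. It remains to bound $N$.

Let $U$ be the union of the disjoint ellipsoids. On $U$ the depth is at most $3d$. By strong concavity, $\theta$ is within $2\sqrt d$ of $S$ there. Thus $\operatorname{vol}U\le3d\operatorname{vol}(S+2\sqrt d\,\mathbb B)$. The distance to $\partial\mathcal K$ is concave, so it is at least $cd$ on $U$. The third property then gives $|\nabla B|\le C/d$ on $U$. Since $\nabla B$ is injective,

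$$cN\le\int_U\sqrt{\det\nabla^2B}\le\sqrt{\operatorname{vol}U\cdot\operatorname{vol}\nabla B(U)}\le C\sqrt{\operatorname{vol}U\cdot d^{-D-1}} .$$

This proves (5).

*STEP 2: rescaling.* Put $y=Ru$ and $\Gamma=R\Gamma'$, and from now on use $Z$ for the rescaled domain. The free entries $\theta$ of $(\Gamma',\Theta)$ range over a fixed compact semialgebraic set $\mathcal A\subset\mathbb R^D$. Define

$$v(u)=\max\Big\{-1,\,-\tfrac12-\tfrac14\min_ku^\top\Theta_k^*u\Big\},\qquad \chi_\theta(z)=-\tfrac12(u-\Gamma'x)^\top\Theta(u-\Gamma'x)-v(u).$$

We have $V=R^2v+O(R)$. So every slack has the form

$$s=a-R^2\chi_\theta+O(R), \tag{6}$$

where the error is a function of $z$ that depends on neither $a$ nor $\theta$.

After a fixed dilation of $\theta$, apply (5) with $H=CR^2$ and sum over dyadic depths. This gives $CR^D$ classes in all, and only $CR^{D/2}$ for depths above $R$. We must improve the count for depths in $[1,R]$.

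*STEP 3: a flat direction.* Let $\psi_0(\theta)=\max_Z\chi_\theta$, let $Z(\theta)$ be the set of maximizers, and put $\hat\chi_\theta=\chi_\theta-\psi_0(\theta)$. We work on a bounded open semialgebraic neighborhood of $\mathcal A$ on which $\Theta\succ0$. We use two standard facts (Bochnak et al., 1998). Semialgebraic functions are $C^2$ off a closed semialgebraic set of lower dimension. A positive semialgebraic function of $\sigma$ lies between two powers of $\sigma$ as $\sigma\downarrow0$.

Where $\psi_0$ is differentiable,

$$\nabla_\theta\chi_\theta(z)=\nabla\psi_0(\theta)\quad\text{for all }z\in Z(\theta). \tag{7}$$

Write $e=u-\Gamma'x$. The derivative of $\chi_\theta$ in $\Theta_{jj}$ is $-e_j^2/2$. So all maximizers have the same $|e_j|$, and $Z(\theta)$ is finite.

Remove a compact semialgebraic set $S_0$ of dimension below $D$, which includes the boundary of the neighborhood. On each remaining cell, we may assume that $\psi_0$ is $C^2$ and that the maximizers are $C^1$ functions $z_i(\theta)=(x_i,u_i)$. We may also assume that the levels $x_i$ and the signs of the residuals $e_{ij}$ are constant on the cell. In particular, $e_{ij}=\sigma_{ij}e_{1j}$ with constant $\sigma_{ij}\in\{-1,1\}$.

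We claim that $\theta\mapsto(u_i)_i$ has rank below $D$ on each cell. There are three cases.

- *The pattern has an edge, or some $e_{1j}$ vanishes on the cell.* All $u_i$ are linear functions of the free entries of $\Gamma'$ and the nonzero coordinates of $e_1$. These are fewer than $D$ numbers.
- *$\Theta$ is diagonal, no $e_{1j}$ vanishes, and $D>p$.* For a free entry $\Gamma'_{jm}$, equation (7) gives $e_{ij}x_{im}=e_{1j}x_{1m}$. So $x_{im}=\sigma_{ij}x_{1m}$, and hence $u_{ij}=\sigma_{ij}u_{1j}$. The rank is at most $p$.
- *$D=p$.* Then $\Gamma'=0$, and again $u_1$ determines every $u_i$. Along each ray, $\chi_\theta$ is affine in $|u|^2$ on either side of the surface $\min_ku^\top\Theta_k^*u=2$. Since $Z(\theta)$ is finite, $u_1$ lies on that surface, at the origin, or on the sphere $|u|=A$. The rank is at most $p-1$.

Differentiating (7) along a kernel vector shows the following. For every $\theta$ off $S_0$, there is a unit vector $\xi$ with

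$$\nabla_\theta^2\hat\chi_\theta(z)\,\xi=0\quad\text{for all }z\in Z(\theta). \tag{8}$$

*STEP 4: making the saving quantitative.* Let $\mathcal A_\sigma=\{\theta\in\mathcal A:\operatorname{dist}(\theta,S_0)\ge\sigma\}$, with $\sigma$ small. For some integer $k$, the first two $\theta$-derivatives of $\hat\chi$ are bounded by $M=\sigma^{-k}$ within distance $\sigma/2$ of $\mathcal A_\sigma$, uniformly in $z$. Put $\tau=\sigma^{kD+1}$.

By (8) and compactness, there is $\rho\in(0,\sigma/2]$ with the following property. Each $\theta\in\mathcal A_\sigma$ has a unit vector $\xi$ such that

$$|\nabla^2\hat\chi_{\theta'}(z)\xi|\le\tau\quad\text{whenever }|\theta'-\theta|\le\rho\text{ and }\hat\chi_\theta(z)\ge-\rho. \tag{9}$$

Indeed, a sequence of failures with $\rho\to0$ would have a limit point at which the vector from (8) works, a contradiction. The supremum of the valid $\rho$ is semialgebraic in $\sigma$. We may therefore take $\rho=\sigma^{k'}$ for a fixed $k'$.

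Put $\rho'=\rho/(10M)$. Now take $\sigma=R^{-\varepsilon}$, with $\varepsilon\in(0,1/2)$ so small that $(\tau R)^{-1/2}\le\rho'$ and $R\rho\to\infty$.

The $\rho''$-neighborhood of $S_0$ has volume $O(\rho'')$ for $\rho''\le1$ (Wongkew, 1993). By (5), the slacks with $\theta\notin\mathcal A_\sigma$ and depth at most $R$ require only $CR^D\sigma^{1/2}$ classes.

Cover $\mathcal A_\sigma$ by $C\rho'^{-D}$ balls of radius $\rho'$, centered in $\mathcal A_\sigma$. Consider one with center $\theta$ and vector $\xi$. Cover it by $C\rho'^DR^{D/2}\tau^{1/2}$ ellipsoids, with semiaxis $(\tau R)^{-1/2}$ along $\xi$ and $R^{-1/2}$ in the orthogonal directions. For $\theta'$ in the threefold dilate of such an ellipsoid, $|\hat\chi_{\theta'}-\hat\chi_\theta|\le\rho/2$.

By (6), a slack of depth at most $R$ can be written as $s=\hat a-R^2\hat\chi_{\theta'}+O(R)$, with $\hat a=O(R)$. Let $Z'=\{z:\hat\chi_\theta(z)\ge-\rho\}$. Outside $Z'$, all these slacks are comparable to $R^2|\hat\chi_\theta|$, so only $Z'$ matters. On $Z'$, the maximum of $\hat\chi_{\theta'}$ is zero.

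Rescale the ellipsoid to the unit ball. By (9), the Hessian of $R^2\hat\chi_{\theta'}(z)$ becomes at most $4MR$ for $z\in Z'$. So (5) applies with $H=CMR$, and gives $C(MR)^{D/2}$ classes per ellipsoid. The total over all balls and ellipsoids is at most

$$CR^DM^{D/2}\tau^{1/2}=CR^D\sigma^{1/2}.$$

Thus $D-\varepsilon/2$ is an exponent, on taking the smallest $\varepsilon$ over the finitely many sets $T$. ∎

### A.4 The homogeneous case

**Result 4.** *Under the conditions of Theorem 3, put $b_*=\max_{0\le k\le r}(k+1)(p-k)$. Then every pattern has exponent $b_*$, and*

$$\sup_{\mathcal G_K}2\ell_n\ge\big((K-1)b_*-o_p(1)\big)\log\log n .$$

*Proof of Result 4.*

*STEP 1: the exponent.* Here $V=\max(V_1,V_2)$, where $V_1=\frac12\log(f_*/n)$ is quadratic and $V_2=-\log n$. Yuan's (1990) lemma states that if the maximum of two real quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite.

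Apply it to $V_1-\phi$ and $V_2-\phi$, homogenized in $w=(y/R,1)$. We obtain $\omega\in[0,1]$ and a matrix $0\preceq\mathsf M\preceq CR^2I$ with $\omega V_1+(1-\omega)V_2-\phi=w^\top\mathsf Mw$. On $Z$, the slack is comparable to

$$w^\top(I+\mathsf M)w+(1-\omega+R^{-2})(V_1-V_2)_++(\omega+R^{-2})(V_2-V_1)_+ .$$

The last two coefficients can be rounded to powers of two in $O(\log^2R)$ ways. The eigenvalues $\lambda_1\ge\dots\ge\lambda_{p+1}$ of $I+\mathsf M$ can be rounded in $O(\log^{p+1}R)$ ways. The upper left block of $\mathsf M$ is

$$\tfrac{R^2}2\big(\Theta-\tfrac\omega2\Theta_1^*\big)\succeq\tfrac{R^2}2\big(\beta_1I-\tfrac12\Theta_1^*\big).$$

By interlacing, the largest $p-r$ eigenvalues have order $R^2$.

It remains to count eigenvectors for a fixed $\Lambda=\operatorname{diag}(\lambda_i)$. Let $\mathcal U$ be the set of orthogonal matrices $O$ for which $\Lambda^{1/2}O^{\pm1}\Lambda^{-1/2}$ both have norm at most 3. It contains $e^X$ for all skew matrices with $|X_{ij}|\le c\sqrt{\lambda_j/\lambda_i}$, $i<j$. So its Haar measure is at least $c\prod_{i<j}\sqrt{\lambda_j/\lambda_i}$.

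Take a maximal disjoint family of translates $O_m\mathcal U$. The sets $O_m\mathcal U\mathcal U^{-1}$ cover the orthogonal group. On each of them, the quadratic forms $O\Lambda O^\top$ are comparable. Their number is at most

$$C\prod_{i<j}\sqrt{\lambda_i/\lambda_j}=C\prod_{j=1}^p(\lambda_j/\lambda_{j+1})^{j(p+1-j)/2}\le CR^{b_*}.$$

The last step holds because the ratios with $j<p-r$ are bounded, while the product of all ratios is at most $CR^2$.

*STEP 2: nearly orthogonal scores.* Change coordinates so that $f_*$ is standard normal. Admissibility becomes $\beta_1\Theta_1^{*-1}\preceq\Theta\preceq\beta_2\Theta_1^{*-1}$. Choose $k\le\min(r,p-1)$ attaining $b_*$, and put $\varrho=R/\log^2R$.

Let $W_0$ be spanned by $k$ eigenvectors of $\Theta_1^*$ with eigenvalues above $2\beta_1$, and let $\Pi$ denote orthogonal projection. The matrix $I-\frac12\Pi_{W_0}$ is strictly admissible. For $k$-planes $W$ in a fixed small neighborhood of $W_0$, and $\mu\in W^\perp$ with $\varrho/2\le|\mu|\le\varrho$, the following group is therefore admissible:

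$$a=(W,\mu),\qquad f_a=N\Big(\mu/2,\ \big\{\Pi_{W^\perp}+\tfrac12(1+\varrho^{-2})\Pi_W\big\}^{-1}\Big).$$

Completing the square gives $f_a^2/f_*=m_a^2\nu_a$. Here $\nu_a$ is the $N(\mu,\Pi_{W^\perp}+\varrho^2\Pi_W)$ density, and $m_a\to\infty$ uniformly. The centered scores $S_a=(f_a/f_*-1)/m_a$ satisfy

$$\mathbb ES_aS_{a'}=\int\sqrt{\nu_a\nu_{a'}}-o(1).$$

Choose the projections $\Pi_W$ to be $(\log R)/\varrho$ apart in operator norm. For each $W$, choose the vectors $\mu$ to be $\log R$ apart. This provides $N=R^{k(p-k)+p-k-o(1)}=R^{b_*-o(1)}$ indices.

If $W=W'$, the integral above equals $e^{-|\mu-\mu'|^2/8}$. If $W\ne W'$, one covariance matrix has an eigenvalue $\lambda\ge\log^2R$ relative to the other. The integral is then at most $(2\sqrt\lambda/(1+\lambda))^{1/2}$. So the covariance matrix of the scores converges entrywise, and uniformly, to the identity.

*STEP 3: the gain.* On $|y|\le\varrho\log R$, we have $f_a/f_*\le e^{|y|^2/2}=n^{o(1)}$. Hence

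$$\mathbb ES_a^21\{|S_a|>n^{1/4}\}\le\int_{|y|>\varrho\log R}\nu_a\le Ce^{-c\log^2R}. \tag{10}$$

This is smaller than every power of $1/N$. Truncation and a union bound show that all averages $n^{-1}\sum_iS_aS_{a'}(z_i)$ are uniformly within $o_p(1)$ of their means.

Put $X_a=n^{-1/2}\sum_iS_a(z_i)$, and split the indices into $K-1$ sets of nearly equal size. In each set, apply Lindeberg's replacement to a smooth cutoff of $(\log N)^{-1}\log\sum_aN^{X_a}$. This expression is within 1 of $\max_aX_a$. By (10), the error of replacing $(X_a)$ by a Gaussian vector with the same covariance is at most

$$N^C\big(n^{-1/4}+e^{-c\log^2R}\big)=o(1).$$

The Sudakov–Fernique inequality and Gaussian concentration now give, in the $l$-th set, an index $a_l$ with $X_{a_l}\ge(1-o_p(1))\tau$, where $\tau=\sqrt{2\log N}$.

Give $f_{a_l}$ the probability $\tau/(m_{a_l}\sqrt n)$, and give the rest to $f_*$. The resulting $g\in\mathcal G_K$ satisfies

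$$g/f_*=1+\tau n^{-1/2}\sum_lS_{a_l}\ge1-o(1).$$

For $w\ge-o(1)$, we have $\log(1+w)\ge w-(\frac12+o(1))w^2$. Therefore

$$\ell_n(g)\ge\tau\sum_lX_{a_l}-\big(\tfrac12+o_p(1)\big)(K-1)\tau^2\ge\big(K-1-o_p(1)\big)\log N .\qquad∎$$

### A.5 Proofs of the theorems

There are finitely many lists of patterns. So Results 2 and 3 show that, with probability tending to 1, all mixtures with $\|g-f_*\|_1>\epsilon_0$ have $\ell_n(g)\le-cn$. We may discard them in all three proofs. By Result 1, each remaining mixture has a near group for every true group.

**Proof of Theorem 1.** We may assume that $\eta$ is small. The exponents in Result 3 do not depend on $\eta$. Choose $0<\kappa_1<\kappa_0<1$ such that every pattern $P$ has exponent $\kappa_1|P|$. Write

$$df(g)=df(f_*)+\sum_{l\ \mathrm{far}}|P_l|+j .$$

Then $j\ge0$, with equality exactly when there are $K_0$ near groups and they have the true patterns. By Result 2, uniformly in $g$,

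$$\frac{\mathrm{HQC}_\kappa(g)-\mathrm{HQC}_\kappa(f_*)}{\log\log n}\ge(\kappa-\kappa_1)\sum_{l\ \mathrm{far}}|P_l|+\kappa j-o_p(1).$$

If there is a far group or $j>0$, the right side exceeds a positive constant with probability tending to 1. ∎

**Proof of Theorem 2.** A remaining member of $\mathcal G_{K_0}$ has no far group, and has $df(g)\ge df(f_*)$. Result 2 therefore gives

$$\inf_{\mathcal G_{K_0}}\mathrm{HQC}_\kappa\ge\mathrm{HQC}_\kappa(f_*)-o_p(\log\log n).$$

Choose $q+1$ linearly independent levels, and put $\delta=R^{2-p}(\log R)/n$. At each level and along each ray, $f_*$ takes the value $\delta/\sqrt2$ at a radius of order $R$. There $\log f_*$ is $CR$-Lipschitz. So $\{\delta/2\le f_*\le\delta\}$ has volume at least $cR^{p-2}$, and probability at least $c(\log R)/n$. With probability tending to 1, each chosen level thus has an observation with $f_*\le\delta$.

Let $\Gamma$ interpolate these $q+1$ observations, and let $\Theta=\beta_2I$. The mixture $g=(1-1/n)f_*+f_{(\Gamma,\Theta)}/n$ has $K_0+1$ groups, and

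$$2\ell_n(g)\ge-C+2(q+1)\log\frac{c}{n\delta}=\big((p-2)(q+1)-o(1)\big)\log\log n .$$

It has at most $p(q+2)$ more nonzero parameters than $f_*$. The assumption on $\kappa$ completes the proof. ∎

**Proof of Theorem 3.** A remaining mixture has at most $K-1$ far groups. Results 2 and 4 give

$$\sup_{\mathcal G_K}2\ell_n=\big((K-1)b_*+o_p(1)\big)\log\log n .$$

Result 2 with no far group gives $0\le\sup_{\mathcal G_1}\ell_n\le o_p(\log\log n)$. Finally, $(k+1)(p-k)$ attains its maximum $\lfloor(p+1)^2/4\rfloor$ at $k=\lfloor(p-1)/2\rfloor$. ∎
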